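# Second-order mistake bounds with a truncated hinge loss

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen the mistake bound that Crammer, Kulesza and Dredze proved for AROW. Their bound charges every update the full hinge loss of a reference vector $u\in\mathbb R^d$, so a single mislabeled example can make it arbitrarily large. We give a deterministic algorithm, whose cost is that of AROW up to a logarithmic factor, with two guarantees. It satisfies the AROW inequality with the number of margin updates under the square root replaced by 1. It also makes at most $L+O(\sqrt{L\Lambda}+\Lambda+r\|u\|^2)$ mistakes, where any $k$ examples may be discarded in hindsight, $L$ is the hinge loss on the rest, and $\Lambda$ is essentially $d$ times the sum of $k$ and a log-determinant. For learners that predict with a weight vector, we prove that the best coefficient of the hinge loss truncated at $\tau$ is exactly $1+d/\tau$. Two efficient updates match the excess $d/\tau$ up to factors approaching $2$ and $e$, and both extend to multi-class problems.

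**Keywords** Online learning · Mistake bounds · Label noise · Truncated hinge loss

## 1 Introduction

Mistake bounds describe how an online classifier behaves when nothing is assumed about the source of its data. For the Perceptron (Rosenblatt 1958) on non-separable data, the bound is the hinge loss of a reference vector plus a complexity term. The second-order Perceptron (Cesa-Bianchi et al. 2005) adapts this term to the spectrum of the inputs. AROW (Crammer et al. 2013) adds margin updates, obeys a similar bound, and performs well in experiments with noisy labels.

These bounds leave two problems. First, the hinge loss is unbounded. A flipped label far from the decision boundary is charged in proportion to its distance, and a vanishing fraction of such labels can make the guarantee vacuous. Second, the complexity term contains the squared scores of the reference vector, so confident correct predictions are charged too.

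The second problem has known remedies, such as exponential weights over a log-concave distribution. The first is harder, because a bounded loss is not convex. One can compete with a bounded loss by voting over exponentially many classifiers. One can also restart a learner designed for separable data, but then each bad example may cost as much as learning from scratch.

In this paper we truncate the hinge loss in the bound while keeping closed-form second-order updates and a leading constant near one. The idea is to limit each step in the learner's current metric and to let confidence decay slowly. An example can then increase the potential of the reference vector only by a small factor, which the decay later removes. We also determine exactly how the leading constant must depend on the truncation level. The results concern new algorithms, and Sect. 2 shows that AROW itself cannot satisfy them.

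Section 2 reviews the AROW bound. We describe the algorithms in Sect. 3, analyze them in Sect. 4, and compare their guarantees in Sect. 5. Related work is covered in Sect. 6, and Sect. 7 concludes.

## 2 Second-order online learning of linear classifiers

On round $t=1,\dots,T$ the learner sees $x_t\in\mathbb R^d$, outputs a real score, and receives $y_t\in\{-1,+1\}$. It makes a mistake if $y_t$ times the score is at most zero. A learner is *linear* if its score is $\mu_{t-1}\cdot x_t$ for a vector chosen before $x_t$ is seen. For a reference vector $u$, write

$$z_t=y_tx_t,\qquad \ell_t(w)=(1-w\cdot z_t)_+,\qquad g_t=\ell_t(u).$$

We use $\|u\|_A^2=u^\top Au$, and running times count exact arithmetic operations.

Let $\mathcal A$ be the set of rounds on which the learner updates, $N=|\mathcal A|$, and $X_{\mathcal A}=\sum_{t\in\mathcal A}x_tx_t^\top$. When every mistake causes an update, $N=M+U$, where $M$ counts mistakes and $U$ counts the other updates. Theorem 1 of Crammer et al. (2013) states that AROW with parameter $r>0$ satisfies

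$$M\le\sum_{t\in\mathcal A}g_t+\sqrt{r\|u\|^2+u^\top X_{\mathcal A}u}\,\sqrt{\ln\det(I+X_{\mathcal A}/r)+U}-U.\tag{1}$$

Both problems of Sect. 1 affect the algorithm as well as its bound. By Eqs. (14) and (42) of that paper, the AROW weight vector is $(rI+X_{\mathcal A})^{-1}\sum_{t\in\mathcal A}z_t$, taken over the updates so far.

- In dimension one, repeat a block consisting of $z=-1$ followed by $n$ copies of $z=1/n$. AROW errs on every round, although $u=n$ has zero loss on all but one example per block.
- In the plane, present $n$ copies of $z=(1,0)$, then $n$ copies of $(0,1)$, and then copies of $(1,-2)$. After $j$ updates on the last vector its margin is $(5j-n)/(n+r+5j)$. AROW therefore makes more than $n/5$ mistakes, although $u=(3,1)$ has zero loss.

Our bounds allow any set $\mathcal O\subseteq\mathcal A$ to be discarded in hindsight. The learner knows neither $u$ nor $\mathcal O$. Throughout,

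$$k=|\mathcal O|,\qquad L=\sum_{t\in\mathcal A\setminus\mathcal O}g_t,\qquad X=\sum_{t\in\mathcal A\setminus\mathcal O}x_tx_t^\top,\qquad D=\ln\det(I+X/r).\tag{2}$$

Discarded examples enter only through their number, so both their labels and their norms are arbitrary. The choice $\mathcal O=\{t\in\mathcal A:g_t>\tau\}$ turns $L+\tau k$ into the truncated loss $\sum_{t\in\mathcal A}\min\{g_t,\tau\}$.

## 3 Updates with bounded influence

### 3.1 Binary classification with a closed-form update

The first learner keeps a matrix $A$ and a vector $\theta$. On an input that is short in the metric $A^{-1}$, it takes a Perceptron step. On a longer input, it shortens the step and adds a rank-one term to $A$. It then limits the length of $\theta$ and shrinks both variables.

Figure 1 gives the details. Used alone, the learner updates exactly on its mistakes. The rescaled score $b_t$ and the freedom to choose other update rounds are needed in Sect. 3.2. Maintaining $A^{-1}$ by the Sherman–Morrison formula takes $O(d^2)$ time per round and $O(d^2)$ memory.

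> **Input parameters** $r>0$, $\tau\ge2$, $\epsilon\in(0,1]$. Set $\delta=\epsilon^2/\tau^2$ and $\rho=\tau\delta/(1+\epsilon)$.
>
> **Initialize** $A_0=rI$, $\theta_0=0$.
>
> **For** $t=1,\dots,T$
>
> - Predict with $\mu_{t-1}=A_{t-1}^{-1}\theta_{t-1}$ and compute $\chi_t=x_t^\top A_{t-1}^{-1}x_t$.
> - If $\chi_t\le\rho$, the round is *light*. Set $s_t=1$ and $A^+=A_{t-1}$.
> - Otherwise it is *heavy*. Set $s_t=\frac12\sqrt{\rho/\chi_t}$ and $A^+=A_{t-1}+\rho\,x_tx_t^\top/\chi_t$.
> - Report $b_t=4d(1+\epsilon)^3\epsilon^{-1}s_t\,(\mu_{t-1}\cdot x_t)$ and receive $y_t$.
> - If there is no update, keep $A$ and $\theta$. Otherwise set
>
> $$\theta^+=\theta_{t-1}+s_tz_t,\qquad S^+=\theta^{+\top}(A^+)^{-1}\theta^+,\qquad \nu_t=\big(\sqrt{\delta S^+/\rho}-1\big)_+,$$
>
> $$\lambda_t=\frac{1-\epsilon\nu_t}{1+\delta},\qquad A_t=\lambda_t^2A^+,\qquad\theta_t=\frac{\lambda_t}{1+\nu_t}\,\theta^+.$$

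**Fig. 1** The closed-form update

### 3.2 Voting over truncation levels

To avoid choosing $\tau$, we combine several advisers. Adviser 0 is a ridge regression on the update rounds, as in AROW. Adviser $j\ge1$ is Fig. 1 with parameters $r$, $\tau=2^jd$ and $\epsilon=1$. It *wakes* once the vote has made $2^j$ updates.

Each adviser stakes a fraction of its weight on the label, and the vote follows the net stake (Fig. 2). Only awake advisers need computation, so a round costs $O(d^2\ln(N+2))$.

> **Input parameter** $r>0$.
>
> **Initialize** $B=rI$, $\phi=0$, $W_0=e^{-1/2}$, and $W_j=1/(3j(j+1))$ for $j\ge1$.
>
> **For** $t=1,\dots,T$
>
> - Set $p_t=\phi^\top B^{-1}x_t$, $v_t=x_t^\top B^{-1}x_t$ and $c_0=\tanh(p_t/(1+v_t))$.
> - For each awake $j\ge1$, set $c_j=2^{-j}\bar b_{j,t}$, where $\bar b_{j,t}$ is the report $b_{j,t}$ clipped to $[-1,1]$. For the other $j$, set $c_j=0$.
> - Output the score $\sum_jW_jc_j$ and receive $y_t$.
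> - If $\sum_jW_j(1+y_tc_j)\le1$, make an update:
>   - multiply each $W_j$ by $1+y_tc_j$;
>   - add $x_tx_t^\top$ to $B$ and $z_t$ to $\phi$;
>   - update each awake adviser with $y_tb_{j,t}<1$.

**Fig. 2** The vote

The initial weights sum to $e^{-1/2}+1/3<1$, so the total weight never exceeds 1. On a mistake $y_t\sum_jW_jc_j\le0$, so every mistake causes an update.

### 3.3 A centroid update

With more computation the additive term can be reduced. We replace the Gaussian of AROW by a distribution with polynomial tails. Fix an integer $m\ge1$, a rate $\eta\in(0,1]$ and $r>0$, and let $n=d+m$. Start from

$$F_0(w)=\sqrt{1+r\|w\|^2/m}.$$

Let $Q_t$ have density proportional to $F_t^{-n-1}$, and let the weight vector $\mu_t$ be its mean. Put $\hat\ell_t=\min\{1,\ell_t(\mu_{t-1})\}$. The learner updates on all mistakes, and may update on any other round with $\hat\ell_t>0$. In particular it may use AROW's margin rule. The update is

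$$F_t=F_{t-1}+a_t\ell_t,\qquad a_t=\frac{\eta\hat\ell_t}{n}\cdot\frac{\mathrm E_{Q_{t-1}}F_{t-1}}{\mathrm E_{Q_{t-1}}\ell_t}.\tag{3}$$

Appendix B gives a randomized polynomial-time implementation.

## 4 Analysis

For a reference vector $u$, define

$$R(\tau,\epsilon)=\frac{\tau^2}{\epsilon^2}\ln\Big(1+\epsilon\sqrt{2r/\tau^3}\,\|u\|\Big).$$

**Theorem 1** *On every sequence and for every $u\in\mathbb R^d$, the vote (Fig. 2) satisfies*

$$M\le\sum_{t\in\mathcal A}g_t+\sqrt{r\|u\|^2+u^\top X_{\mathcal A}u}\,\sqrt{\ln\det(I+X_{\mathcal A}/r)+1}-U.\tag{4}$$

*For every $\mathcal O\subseteq\mathcal A$ and every integer $j\ge1$, it also satisfies*

$$(1-18\cdot2^{-j})(M+U)\le L+2^j\big(dk+4dD+\ln(9j(j+1))\big)+R(2^jd,1).\tag{5}$$

*Consequently, with $\Lambda=d(k+D+1)+\ln\ln(L+3)$ and an absolute constant $C$,*

$$M\le L+C\big(\sqrt{L\Lambda}+\Lambda+r\|u\|^2\big)-U.\tag{6}$$

We comment on these bounds before proving them.

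*Remark 1* Equation (4) is Eq. (1) with the $U$ under the square root replaced by 1. As with the second-order Perceptron, each bound refers to the update rounds of its own algorithm. The main gain is that Eqs. (5) and (6) hold on the same run.

*Remark 2* Equation (6) keeps the coefficient 1 on the hinge loss and contains no term $u^\top X_{\mathcal A}u$. A discarded example adds $d$ to $\Lambda$, however large its loss or its norm.

*Remark 3* Suppose that all but $k$ examples have norm at most 1 and margin at least $\gamma$ with respect to some unit vector. Take $r=1$ and $j=6$ in Eq. (5). Then $L=0$ for a vector of norm $1/\gamma$, and for every $c>0$,

$$dD\le d^2\ln(1+N/d)\le d^2\ln(1+cd)+N/c.$$

A large constant $c$ gives $M+U=O(dk+d^2\ln(2d/\gamma))$. By Sect. 2, AROW has no finite bound here even when $k=0$.

### 4.1 The closed-form update

**Theorem 2** *For any choice of update rounds $\mathcal A$, every $u$ and every $\mathcal O\subseteq\mathcal A$, the learner of Fig. 1 satisfies*

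$$\sum_{t\in\mathcal A}(1-y_tb_t)-(2+15\epsilon)\frac d\tau N\le L+\tau k+\frac{4\tau}{\epsilon^2}D+R(\tau,\epsilon).\tag{7}$$

*If it updates exactly on mistakes, the left side is at least $\big(1-(2+15\epsilon)d/\tau\big)M$.*

The proof uses two lemmas. Define

$$S_t=\theta_t^\top A_t^{-1}\theta_t,\qquad \Psi_t=\|u\|_{A_t}/\sqrt\rho-\theta_t\cdot u.$$

**Lemma 1** *For all $t$, $S_t\le\rho/\delta$ and $\Psi_t\ge0$. For $t\in\mathcal A$ we have $0<\lambda_t\le1$ and*

$$(1+\delta)\Psi_t\le\begin{cases}\Psi_{t-1}+g_t-1&\text{on a light round},\\ \Psi_{t-1}+g_t&\text{on a heavy round},\\ (1+\tau\delta)\Psi_{t-1}&\text{on either kind},\end{cases}\tag{8}$$

$$\ln\frac1{\lambda_t}\le(1+\epsilon)\delta+\frac{\epsilon\delta}\rho\big(S_{t-1}-S_t+2s_t\,\mu_{t-1}\cdot z_t\big).\tag{9}$$

*Proof* We have $S_0=0$. Suppose that $S_{t-1}\le\rho/\delta$ and $t\in\mathcal A$. Since $A^+\succeq A_{t-1}$ and $s_t^2\chi_t\le\rho$,

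$$\sqrt{S^+}\le\sqrt{\rho/\delta}+\sqrt\rho,\qquad S^+\le S_{t-1}+2s_t\,\mu_{t-1}\cdot z_t+\rho.$$

The first inequality gives $\nu_t\le\sqrt\delta\le1/2$, so $0<\lambda_t\le1$ and $\ln(1/\lambda_t)\le\delta+2\epsilon\nu_t$. By the definition of $\nu_t$,

$$S_t=\frac{S^+}{(1+\nu_t)^2}\le\frac\rho\delta,\qquad S^+-S_t=(2\nu_t+\nu_t^2)\frac\rho\delta.$$

Thus $2\nu_t\le(\delta/\rho)(S^+-S_t)$, and the second inequality gives Eq. (9).

Since $\rho/\sqrt\delta=\epsilon/(1+\epsilon)$, Cauchy–Schwarz gives $|\theta_t\cdot u|\le\frac\epsilon{1+\epsilon}\|u\|_{A_t}/\sqrt\rho$ for all $t$. Hence

$$0\le\|u\|_{A_t}/\sqrt\rho\le(1+\epsilon)\Psi_t,\qquad|\theta_t\cdot u|\le\epsilon\Psi_t.\tag{10}$$

Let $\Psi^+=\|u\|_{A^+}/\sqrt\rho-\theta^+\cdot u$. From $\lambda_t\theta^+=(1+\nu_t)\theta_t$ and Eq. (10),

$$\Psi_t=\lambda_t\Psi^++\nu_t\,\theta_t\cdot u\le\lambda_t\Psi^++\epsilon\nu_t\Psi_t.$$

This says that $(1+\delta)\Psi_t\le\Psi^+$, and it remains to bound $\Psi^+$.

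Put $a=\|u\|_{A_{t-1}}/\sqrt\rho$. Let $q=u\cdot z_t$ on a light round and $q=\sqrt{\rho/\chi_t}\,(u\cdot z_t)$ on a heavy round. In both cases Cauchy–Schwarz and Eq. (10) give

$$|q|\le\rho a\le\tau\delta\,\Psi_{t-1}.$$

On a light round, $\Psi^+=\Psi_{t-1}-q$ and $-q\le g_t-1$. On a heavy round,

$$\|u\|_{A^+}/\sqrt\rho=\sqrt{a^2+q^2/\rho}\le\sqrt{a^2+a|q|}\le a+|q|/2.$$

Therefore $\Psi^+\le\Psi_{t-1}+|q|/2-q/2=\Psi_{t-1}+(-q)_+$, and $(-q)_+\le g_t$ because $\rho<\chi_t$. On either kind of round $\Psi^+\le\Psi_{t-1}+|q|$, which gives the last case of Eq. (8). □

**Lemma 2** *The number $H$ of heavy rounds in $\mathcal A\setminus\mathcal O$ satisfies*

$$H\le\frac{4\tau}{\epsilon^2}D+2(1+\epsilon)^3\frac d\tau N+\sum_{t\in\mathcal A}y_tb_t.$$

*Proof* Let $H'$ count the heavy rounds in $\mathcal O$. The matrix determinant lemma gives

$$\det A_T=r^d(1+\rho)^{H+H'}\prod_{t\in\mathcal A}\lambda_t^{2d}.$$

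For an upper bound, let $Y_t$ be the sum of $x_ix_i^\top$ over $i\in\mathcal A\setminus\mathcal O$ with $i>t$. Unless $t$ is a heavy round in $\mathcal O$, we have $A_t+Y_t\preceq A_{t-1}+Y_{t-1}$. On a heavy round in $\mathcal O$, the determinant of this matrix grows by a factor of at most

$$1+\frac\rho{\chi_t}\,x_t^\top(A_{t-1}+Y_{t-1})^{-1}x_t\le1+\rho.$$

Hence $\det A_T\le(1+\rho)^{H'}\det(rI+X)$. Compare the two expressions and sum Eq. (9), using $S_0=0\le S_T$:

$$H\ln(1+\rho)\le D+2d(1+\epsilon)\delta N+\frac{4d\epsilon\delta}\rho\sum_{t\in\mathcal A}s_t\,\mu_{t-1}\cdot z_t.$$

Since $\rho\le\epsilon$, the left side is at least $H\rho/(1+\epsilon)$. Multiply by $(1+\epsilon)/\rho$ and substitute

$$\frac1\rho=\frac{(1+\epsilon)\tau}{\epsilon^2},\qquad\frac\delta\rho=\frac{1+\epsilon}\tau,\qquad\frac\delta{\rho^2}=\frac{(1+\epsilon)^2}{\epsilon^2}.$$

The claim follows because $(1+\epsilon)^2\le4$. □

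*Proof of Theorem 2* Let $G_t=1+\delta\Psi_t\ge1$. By Eq. (8) and $\tau\ge1$, the ratio $(1+\delta)G_t/G_{t-1}$ is at most $1+\delta g_t$ on a light update, at most $1+\delta(g_t+1)$ on a heavy update, and at most $1+\delta\tau$ on every update.

Use the last bound on $\mathcal O$ and the first two elsewhere. Taking logarithms and summing gives

$$N\ln(1+\delta)\le\ln G_0+\delta(L+H+\tau k).$$

Here $G_0=1+\delta\sqrt{r/\rho}\,\|u\|$ and $\delta/\sqrt\rho\le\epsilon\sqrt{2/\tau^3}$. Dividing by $\delta$,

$$(1-\delta/2)N\le L+H+\tau k+R(\tau,\epsilon).$$

Now insert Lemma 2. Since $2(1+\epsilon)^3\le2+14\epsilon$ and $\delta/2\le\epsilon d/\tau$, Eq. (7) follows. The last assertion holds because $y_tb_t\le0$ on a mistake. □

### 4.2 Proof of Theorem 1

Every weight $W_j$ stays in $(0,1]$. We first apply this to adviser 0. Since $1+\tanh q=e^q/\cosh q\ge e^{q-q^2/2}$, an update increases $\ln W_0$ by at least $(2y_tp_t-p_t^2)/(2(1+v_t))$. As $\ln W_0$ starts at $-1/2$,

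$$\sum_{t\in\mathcal A}\frac{2y_tp_t-p_t^2}{1+v_t}\le1.$$

By the Sherman–Morrison formula, an update changes $\phi^\top B^{-1}\phi$ by $(v_t+2y_tp_t-p_t^2)/(1+v_t)$. It also increases $\ln\det B$ by $\ln(1+v_t)\ge v_t/(1+v_t)$. At the end of the run, therefore,

$$\phi^\top B^{-1}\phi\le\ln\det(I+X_{\mathcal A}/r)+1.$$

Finally,

$$N-\sum_{t\in\mathcal A}g_t\le u\cdot\phi\le\|u\|_B\sqrt{\phi^\top B^{-1}\phi},$$

which proves Eq. (4).

Next fix $j\ge1$. Let $\mathcal A_j$ be the update rounds of the vote on which adviser $j$ is awake, so that $|\mathcal A_j|\ge N-2^j$. From $\ln(1+q)\ge q-q^2$ for $|q|\le1/2$ and $W_j\le1$,

$$\sum_{t\in\mathcal A_j}y_t\bar b_{j,t}\le2^{-j}N+2^j\ln(3j(j+1)).$$

For $t\in\mathcal A_j$, the quantity $1-y_t\bar b_{j,t}$ is zero if the adviser does not update, and is at most $1-y_tb_{j,t}$ if it does. Apply Theorem 2 to the adviser, discarding those of its update rounds that lie in $\mathcal O$. Its values of $N,L,k,D$ are no larger than those of the vote, so

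$$\sum_{t\in\mathcal A_j}(1-y_t\bar b_{j,t})\le17\cdot2^{-j}N+L+2^jd(k+4D)+R(2^jd,1).$$

Adding the last two inequalities and using $1+\ln3\le\ln9$ proves Eq. (5).

For Eq. (6), take the least $j$ with $2^j\ge36\sqrt{1+L/\Lambda}$. Then $\ln(9j(j+1))=O(\Lambda)$. Also $R(\tau,1)\le\sqrt{2r\tau}\,\|u\|\le\tau/2+r\|u\|^2$. Equation (5) becomes

$$N\le(1+36\cdot2^{-j})\big(L+O(2^j\Lambda)+r\|u\|^2\big).$$

The first factor is at most 2. Moreover $36\cdot2^{-j}L\le\sqrt{L\Lambda}$ and $2^j\Lambda\le72(\Lambda+\sqrt{L\Lambda})$, which completes the proof. □

### 4.3 The best coefficient for a linear learner

Fix $d\ge1$ and $\tau\ge1$. Call $\alpha$ *attainable* if some deterministic linear learner satisfies, for each fixed $u$,

$$M\le\alpha\sum_{t\le T}\min\{g_t,\tau\}+o(T)$$

uniformly over sequences with $\|x_t\|\le1$. There is no limit on its running time.

**Theorem 3** *The infimum of the attainable coefficients is $\alpha^*=1+d/\tau$.*

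*Remark 4* For $\tau>2d$, Theorem 2 attains every coefficient above $(1-2d/\tau)^{-1}$. The excess of this number over 1 is asymptotically twice the optimal excess as $\tau/d$ grows. The learner that approaches $\alpha^*$ in the proof below is not claimed to be efficient.

The upper bound rests on a centerpoint theorem for the truncated loss.

**Lemma 3** *For a probability measure $P$ on $\mathbb R^d$, let $\varphi(z)=\mathrm E_{w\sim P}\min\{(1-w\cdot z)_+,\tau\}$. There is a vector $\mu$ such that $\mu\cdot z\le0$ implies $\varphi(z)\ge1/\alpha^*$.*

*Proof* The function $\varphi$ is continuous, so $V=\{\varphi<1/\alpha^*\}$ is open, and so is its convex hull. If the hull omits the origin, separation gives a $\mu$ with $\mu\cdot z>0$ on $V$, as required.

Otherwise, Carathéodory's theorem gives $z^0,\dots,z^d\in V$ and convex coefficients $c_i$ with $\sum_ic_iz^i=0$. Let $\omega_i=\max\{c_i,1/\tau\}$. The sum of the $\omega_i$ is convex in $c$, so it is at most its value $\alpha^*$ at a vertex of the simplex. For every $w$,

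$$\sum_i\omega_i\min\{(1-w\cdot z^i)_+,\tau\}\ge1.$$

Indeed, a truncated term contributes at least 1 by itself. If no term is truncated, the sum is at least $\sum_ic_i(1-w\cdot z^i)=1$. Taking expectations gives $1\le\sum_i\omega_i\varphi(z^i)<1$, a contradiction. □

We also use an immediate property of the hinge loss. For $\beta>0$,

$$|\zeta\cdot x_t|\le\beta\quad\Longrightarrow\quad\ell_t\big((1+\beta)u+\zeta\big)\le(1+\beta)g_t.\tag{11}$$

*Proof of Theorem 3* For the upper bound, start from the standard Gaussian measure. After each mistake, multiply its density by $\exp(-\beta\min\{\ell_t(w),\tau\}/\tau)$. Predict with the vector that Lemma 3 assigns to the normalized measure.

Since $e^{-\beta q}\le1-(1-e^{-\beta})q$ on $[0,1]$, each mistake lowers the logarithm of the total mass by at least $(1-e^{-\beta})/(\tau\alpha^*)$. The ball of radius $\beta$ around $(1+\beta)u$ has positive initial mass, and Eq. (11) applies throughout it. Hence

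$$M\le\alpha^*\frac{\beta(1+\beta)}{1-e^{-\beta}}\sum_{t\le T}\min\{g_t,\tau\}+O(1),$$

where the last term does not depend on the sequence. The coefficient tends to $\alpha^*$ as $\beta\to0$.

For the lower bound, let $\mathbf 1$ be the all-ones vector and $0<\kappa\le1/d$. Put $z^0=-\kappa\mathbf 1$ and $z^i=e_i$ for $1\le i\le d$. Every weight vector errs on one of these, and the adversary presents it. Thus $M=T$. Let $T_i$ count the appearances of $z^i$.

The vector $u=\mathbf 1$ has loss $1+\kappa d$ on $z^0$ and no other loss. The vector $u=\mathbf 1-(d+1/\kappa)e_i$ has loss only on $z^i$. An attainable $\alpha$ must therefore satisfy

$$\alpha(1+\kappa d)T_0\ge T-o(T),\qquad\alpha\tau T_i\ge T-o(T)\quad(1\le i\le d).$$

Since $\sum_iT_i=T$, we get $\alpha\ge1/(1+\kappa d)+d/\tau$. Let $\kappa\to0$. □

### 4.4 The centroid update

**Theorem 4** *For every $u$, every $\mathcal O\subseteq\mathcal A$ and every $\beta\in(0,1]$, the update of Eq. (3) satisfies*

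$$M\le\sum_{t\in\mathcal A}\hat\ell_t\le(1+e\eta)\left[\Big(1+\frac dm\Big)\big((1+\beta)L+emk\big)+\frac K\eta\right],\tag{12}$$

*where*

$$K=\frac32\ln\det\Big(I+\frac X{r\beta^2}\Big)+n\ln\Big(1+\frac{4r\|u\|^2}n\Big)+\ln\frac nm.$$

*Remark 5* The truncation level is $\tau=em$. For small $\eta$ and $\beta$, the coefficient approaches $1+ed/\tau$. In contrast to Eq. (7), the log-determinant is not multiplied by $\tau$.

We use the following facts from Lovász and Vempala (2007, Sect. 5). If $Y$ is a nonzero linear function of a random vector with a log-concave density, then $s\mapsto\Pr[Y>s]$ is log-concave, $\Pr[Y\ge\mathrm EY]\ge1/e$, and the density of $Y$ is at most $1/\mathrm{sd}(Y)$.

To apply them, lift to the cone $\mathcal C=\mathbb R^d\times\mathbb R_+^m$. For $\xi=(v,\omega)\in\mathcal C$, let $h(\xi)=\sum_i\omega_i$ and

$$\Phi_t(\xi)=hF_t(v/h)=\sqrt{h^2+r\|v\|^2/m}+\sum_{i\in\mathcal A,\ i\le t}a_i(h-v\cdot z_i)_+.$$

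This function is convex and positively homogeneous. Let $Z_t=\int_{\mathcal C}e^{-\Phi_t}$, and let $P_t$ have the log-concave density $e^{-\Phi_t}/Z_t$. Substituting $v=hw$ and integrating out $\omega$ gives, for $i=0,1$ and any $\psi$ for which the integrals exist,

$$\int_{\mathcal C}h^i\psi(v/h)\,e^{-\Phi_t}=\frac{\Gamma(n+i)}{\Gamma(m)}\int_{\mathbb R^d}\psi\,F_t^{-n-i}.\tag{13}$$

**Lemma 4** *For every $t\in\mathcal A$ and every $w$,*

$$\frac{F_t(w)}{F_{t-1}(w)}\le1+\frac\eta m\min\{\ell_t(w),em\},\qquad\ln\frac{Z_t}{Z_{t-1}}\le-\frac{\eta\hat\ell_t}{1+e\eta}.$$

*Proof* Probabilities and expectations refer to $P_{t-1}$ unless marked otherwise. Let $f(\xi)=h-v\cdot z_t$. By Eq. (13),

$$\mathrm Eh=\frac n{\mathrm E_{Q_{t-1}}F_{t-1}},\qquad\mathrm Ef=(1-\mu_{t-1}\cdot z_t)\,\mathrm Eh>0,\qquad\mathrm Ef_+=\mathrm Eh\cdot\mathrm E_{Q_{t-1}}\ell_t.$$

Jensen's inequality gives $\mathrm E_{Q_{t-1}}\ell_t\ge\hat\ell_t$. We obtain the only three properties of the update that the proof uses:

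$$\Pr[f>0]\ge1/e,\qquad a_t\,\mathrm Ef_+=\eta\hat\ell_t,\qquad a_t\,\mathrm Eh\le\eta.\tag{14}$$

Let $\varphi$ be linear, and let $\xi\in\mathcal C$ have $\varphi(\xi)>0$. For $s\ge0$, translation by $s\xi$ maps $\mathcal C\cap\{\varphi>0\}$ into $\mathcal C\cap\{\varphi>s\varphi(\xi)\}$. By subadditivity it increases $\Phi_{t-1}$ by at most $s\Phi_{t-1}(\xi)$. Hence

$$\Pr[\varphi>s\varphi(\xi)]\ge e^{-s\Phi_{t-1}(\xi)}\Pr[\varphi>0].$$

Integrating over $s\ge0$ gives

$$\varphi(\xi)\Pr[\varphi>0]\le\Phi_{t-1}(\xi)\,\mathrm E\varphi_+.\tag{15}$$

Take $\varphi=\omega_i$ and $\xi=(w,e_i)$, and sum over $i$. This gives $m\le F_{t-1}(w)\,\mathrm Eh$, so $a_t\le\eta F_{t-1}(w)/m$. When $\ell_t(w)>0$, taking $\varphi=f$ and $\xi=(w,e_1)$ gives $a_t\ell_t(w)\le e\eta F_{t-1}(w)$. These two bounds prove the first claim.

For the second claim, put $G(s)=\Pr[a_tf>s]$ and

$$b=\int_0^\infty G(s)\,ds=\eta\hat\ell_t,\qquad J=\int_0^\infty e^{-s}G(s)\,ds=1-\frac{Z_t}{Z_{t-1}}.$$

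Log-concavity gives $G(s)G(s')\ge G(0)G(s+s')$ for $s,s'\ge0$. Multiply by $e^{-s}$ and integrate over both variables to get $Jb\ge G(0)(b-J)$. Thus $J\ge b/(1+eb)\ge b/(1+e\eta)$. Finally, $\ln(1-J)\le-J$. □

**Lemma 5** *Let $\pi$ be the probability measure with density proportional to $F_0^{-n}$, and let*

$$V=\{\zeta:|\zeta\cdot x_t|\le\beta\text{ for all }t\in\mathcal A\setminus\mathcal O\}.$$

*Then $\pi((1+\beta)u+V)\ge e^{-K}$.*

Appendix A contains the proof.

*Proof of Theorem 4* By Eq. (13), $Z_T/Z_0=\mathrm E_\pi(F_0/F_T)^n$. Restrict the expectation to $(1+\beta)u+V$. Equation (11), Lemma 5 and the first claim of Lemma 4 give

$$\ln\frac{Z_T}{Z_0}\ge-K-\frac{n\eta}m\big((1+\beta)L+emk\big).$$

The second claim of Lemma 4 bounds the left side above by $-\frac\eta{1+e\eta}\sum_{t\in\mathcal A}\hat\ell_t$. Rearranging proves Eq. (12). □

The additive term in Theorem 4 has the right order, in the following sense.

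**Corollary 1** *Let $d\ge2$ and $0<\gamma\le1$. Consider sequences with $\|x_t\|\le1$ on which some unit vector has margin at least $\gamma$ on all but $k$ rounds. The minimax number of mistakes of deterministic linear learners is*

$$\Theta\Big(k\min\{d,1/\gamma\}+d\ln\big(1+1/(d\gamma^2)\big)\Big).$$

*The upper bound is attained without knowledge of $k$ or $\gamma$.*

*Proof* Update only on mistakes, with $m=d$, $\eta=\beta=1$ and $r=12$. Let $u$ be the unit vector divided by $\gamma$. The first term of $K$ is at most $M/8$, and it can be moved to the left side of Eq. (12) because $(1+e)/8<1/2$. The exceptional rounds cost $O(dk)$ if discarded and $O(k/\gamma)$ if kept. This gives the upper bound.

For the first term of the lower bound, let $j=\min\{d,\lfloor1/\gamma\rfloor\}$. Take $j+1$ unit vectors with pairwise inner products $-1/j$. They sum to zero, so every weight vector errs on one of them. After $(j+1)k$ such mistakes, one of the vectors has appeared at most $k$ times. Its negative has margin $1/j\ge\gamma$ on all the others.

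For the second term, suppose first that $d\gamma^2>1/8$. Adversarial labels on $\min\{d,\lfloor\gamma^{-2}\rfloor\}$ basis vectors then force $\Omega(\gamma^{-2})$ mistakes on data with margin $\gamma$.

Otherwise let $j=\lfloor\log_2(1/(\gamma\sqrt{2d}))\rfloor\ge1$. For each $i<d$, bisect $[-1,1]$ $j$ times. At each step, present $(e_i-se_d)/\sqrt2$ for the current midpoint $s$, choose a label that forces a mistake, and keep the corresponding half. If $s_i$ is the final midpoint, then $(s_1,\dots,s_{d-1},1)$ has normalized margin at least $2^{-j}/\sqrt{2d}\ge\gamma$. The learner has made $(d-1)j$ mistakes. □

### 4.5 Multi-class problems

Theorems 2 and 4 carry over through the top-1 reduction of Crammer et al. (2013). Given joint features $f(x,y)\in\mathbb R^d$, predict the label that maximizes $\mu_{t-1}\cdot f(x_t,y)$. Let $\tilde y_t$ be the best-scoring wrong label, and give the binary learner the input

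$$z_t=f(x_t,y_t)-f(x_t,\tilde y_t)$$

with label $+1$.

A multi-class mistake implies $\mu_{t-1}\cdot z_t\le0$, and $(1-u\cdot z_t)_+$ is at most the multi-class hinge loss of $u$. Both mistake bounds therefore hold with that loss as $g_t$ and with $X$ formed from the vectors $z_t$.

## 5 Discussion

This paper reports no experiments. Table 1 compares guarantees in the setting of Corollary 1 with $\gamma\le1/d$. The restarting methods are told $\gamma$, and they begin again whenever they exceed their bound for separable data.

**Table 1** Mistake bounds, up to constants, with $k$ exceptional examples

| Method | Mistakes | Time per round |
|---|---|---|
| Perceptron | $k/\gamma+1/\gamma^2$ | $d$ |
| AROW | unbounded, even for $k=0$ | $d^2$ |
| Exponential weights on the hinge loss | $k/\gamma+d\ln(1/\gamma)$ | polynomial |
| Ellipsoid with restarts | $(k+1)d^2\ln(1/\gamma)$ | $d^2$ |
| Center of gravity with restarts | $(k+1)d\ln(1/\gamma)$ | polynomial |
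| Weighted majority over a cover (not linear) | $k+d\ln(1/\gamma)$ | exponential |
| Closed-form update (Theorem 2) | $kd+d^2\ln(1/\gamma)$ | $d^2$ |
| Centroid update (Theorem 4) | $kd+d\ln(1/\gamma)$ | polynomial |

The closed-form row follows from Eq. (7) with $\epsilon=1$, $\tau=34d$ and $r=16\tau$, using $D\le M/r$.

The table covers only the case $L=0$. Theorems 1, 2 and 4 also allow ordinary noise alongside the outliers, and charge it at a rate equal or close to its hinge loss. The price of an outlier depends on $d$, so the truncated bounds give nothing for infinite-dimensional kernels.

## 6 Related work

The proof of Eq. (4) follows that of the second-order Perceptron (Cesa-Bianchi et al. 2005). Orabona and Crammer (2010) and Orabona et al. (2015) refined the contribution of margin updates to Eq. (1). Mhammedi and Koolen (2020) proved regret bounds of a similar shape for general convex losses. These results retain the untruncated loss and a quadratic form in $u$. Updating on a correct prediction only when an invariant survives is an idea of Beygelzimer et al. (2017).

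Logarithmic dependence on the margin is classical for separable data (Maass and Turán 1994). Gilad-Bachrach et al. (2004) obtained it by predicting with a centroid, and related that prediction to the Tukey median. Qian et al. (2024) extended such bounds to the hinge loss using exponential weights. Paes Leme et al. (2022) used centroids of log-concave densities to tolerate corrupted feedback, and Sakaue (2026) proved minimax small-loss bounds for convex losses with an efficient second-order method. Applied to the hinge loss, these methods avoid the term $u^\top X_{\mathcal A}u$, but they charge an outlier its full loss.

Montasser et al. (2025) compete directly with the number of margin errors. Their learner runs over a cover of exponential size, and they raise the question of efficient versions. In the batch setting, Kearns and Li (1993) obtain a noise-tolerance factor nearly linear in the dimension by subsampling. Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) improve the factor $1/\gamma$ by logarithmic amounts in polynomial time. We know of no published efficient online bound for the truncated hinge loss with a coefficient near one and a truncation level independent of the margin.

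Several of our tools are borrowed. The normalized rank-one step resembles the ellipsoid method and the rescaled Perceptron of Dunagan and Vempala (2008). Cherapanamjeri (2024) uses a related normalization to compute approximate centerpoints. The vote combines the product update of Cesa-Bianchi et al. (2007), a grid of rates as in van Erven and Koolen (2016), and the betting view of Orabona and Pál (2016). Lemma 3 adapts the centerpoint theorem of Rado (1946), and Hanneke et al. (2021) study similar Helly-type obstructions for proper learners. Appendix B follows the treatment of sampled centroids by Bertsimas and Vempala (2004).

## 7 Summary

We have strengthened the AROW mistake bound so that any set of examples can be discarded at a price independent of their losses and norms. A deterministic algorithm achieves this together with a sharpened form of the original inequality, at a logarithmic increase in cost. For linear learners, the best coefficient of the hinge loss truncated at $\tau$ is $1+d/\tau$. Our efficient updates miss the excess $d/\tau$ by factors approaching $2$ and $e$. We do not know whether the exact coefficient can be reached in polynomial time.

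## Appendix A: Proof of Lemma 5

Let $\mathcal N$ be the Gaussian measure with mean zero and covariance $I/r$. We first bound $\mathcal N(V)$. Put $\Sigma=(rI+X/\beta^2)^{-1}$ and $D'=\ln\det(I+X/(r\beta^2))$. Comparing densities gives

$$\mathcal N(V)\ge e^{-D'/2}\Pr_{\zeta\sim N(0,\Sigma)}[\zeta\in V].$$

For $t\in\mathcal A\setminus\mathcal O$, let $\sigma_t^2=x_t^\top\Sigma x_t/\beta^2$. Then $\sigma_t^2\le1$ and $\sum_t\sigma_t^2=\operatorname{tr}(\Sigma X)/\beta^2\le D'$. The Gaussian tail bound gives

$$\Pr[|\zeta\cdot x_t|>\beta]\le\sqrt{2/\pi}\,\sigma_te^{-1/(2\sigma_t^2)}\le\sigma_t^2/2.$$

Šidák's inequality (Šidák 1967) states that a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence

$$\mathcal N(V)\ge e^{-D'/2}\prod_t(1-\sigma_t^2/2)\ge e^{-3D'/2}.$$

We now compare the prior with $\mathcal N$. Its density is the Student density

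$$c_0\big(1+r\|w\|^2/m\big)^{-n/2},\qquad c_0=\frac{\Gamma(n/2)}{\Gamma(m/2)}\Big(\frac r{\pi m}\Big)^{d/2}.$$

Let $u'=(1+\beta)u$ and $\kappa=n/(n+r\|u'\|^2)\le1$. The tangent to the logarithm at $n/\kappa$ gives

$$\ln(m+r\|u'+\zeta\|^2)\le\ln\frac n\kappa+\frac\kappa n\big(2r\,u'\cdot\zeta+r\|\zeta\|^2-d\big).$$

The density at $u'+\zeta$ is therefore at least

$$c_0(\kappa m/n)^{n/2}\,e^{\kappa d/2}\,e^{-\kappa r\,u'\cdot\zeta}\,e^{-r\|\zeta\|^2/2}.$$

Integrate over $V$. Since $V$ is symmetric, the factor $e^{-\kappa ru'\cdot\zeta}$ can be replaced by a hyperbolic cosine, which is at least 1. Using $e^\kappa\ge e\kappa$,

$$\pi(u'+V)\ge\frac{\Gamma(n/2)(2e/n)^{n/2}}{\Gamma(m/2)(2e/m)^{m/2}}\;\kappa^{(n+d)/2}\,\mathcal N(V).$$

The standard inequality $\Gamma'(x)/\Gamma(x)\ge\ln x-1/x$ shows that $x\,\Gamma(x)(e/x)^x$ is nondecreasing, so the fraction is at least $m/n$. Finally, $\kappa^{(n+d)/2}\ge(1+4r\|u\|^2/n)^{-n}$. The three bounds multiply to $e^{-K}$. □

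## Appendix B: Computing the centroid update

Fix a tolerance $\varepsilon_0\le1/100$ and a failure probability $\delta_0$. We show that Eq. (12), with its right side multiplied by $1+O(\varepsilon_0)$, can be achieved with probability $1-\delta_0$ in time polynomial in $n$, $T$, $1/\varepsilon_0$ and $1/\delta_0$.

On round $t$, draw two independent samples from $P_{t-1}$. Let $\bar\xi=(\bar v,\bar\omega)$ be the mean of the first, and predict with $\mu_{t-1}=\bar v/h(\bar\xi)$. On an update, let $\hat E$ be the mean of $f_+$ over the second sample, and set $a_t=\eta\hat\ell_t/\hat E$.

The expected squared error of $\bar\xi$ in the inverse-covariance norm is $n$ divided by the sample size. By Markov's inequality, polynomially many points ensure, with the required probability, that

$$|\varphi(\bar\xi)-\mathrm E\varphi|\le\varepsilon_0\,\mathrm{sd}(\varphi)\quad\text{for all linear }\varphi.$$

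On an update $f(\bar\xi)>0$, so the facts quoted in Sect. 4.4 give $\Pr[f>0]\ge1/e-\varepsilon_0\ge1/3$. They also give $\Pr[f>s]\ge1/3-s/\mathrm{sd}(f)$ for $s\ge0$, and hence $\mathrm{sd}(f)\le18\,\mathrm Ef_+$. In the same way, $\mathrm{sd}(h)\le2\,\mathrm Eh$.

Since $\mathrm{sd}(f_+)\le\mathrm{sd}(f)$, Chebyshev's inequality shows that polynomially many points give $\hat E$ relative error at most $\varepsilon_0$. Moreover,

$$(1-2\varepsilon_0)\,\hat\ell_t\,\mathrm Eh\le\hat\ell_t\,h(\bar\xi)\le f(\bar\xi)\le(1+18\varepsilon_0)\,\mathrm Ef_+.$$

All three properties in Eq. (14) thus hold up to factors $1+O(\varepsilon_0)$. The proofs of Lemma 4 and Theorem 4 then give the stated bound.

It remains to sample from $P_t$. By homogeneity, a uniform point of the convex body $\{\xi\in\mathcal C:\Phi_t(\xi)\le1\}$, multiplied by an independent Gamma variable of shape $n+1$, has law $P_t$. Equation (15) and the estimates above give $\Phi_0\le\Phi_t\le5^t\Phi_0$. After rescaling $v$ by $\sqrt r$, the body therefore lies between known balls whose radii have ratio $5^t\operatorname{poly}(n)$. Membership can be tested from the stored updates.

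A convex body given in this way can be rounded and sampled to within total variation distance $\delta'$ in time polynomial in $n$, $1/\delta'$ and the logarithm of that ratio (Kannan et al. 1997). A union bound over all samples and rounds completes the argument. □
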